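\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Universal Optimality for Minimax Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A count published under differential privacy is read by consumers
  who know different things and dislike different errors. Gupte and
  Sundararajan~\cite{GS} proved that the geometric mechanism is
  optimal for all minimax consumers at once, and that it can be
  released at several privacy levels so that collusion does not help.

  We give a short, self-contained proof of their theorem. Given any
  private mechanism, we write down a rule for reinterpreting the
  output of the geometric mechanism. Under a coupling, the rule's
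  answer always lies between the true count and the answer of the
  given mechanism. Checking this takes two lines of inequalities, in
  which the consumer plays no part. The proof uses no determinants, no
  duality, and no structural property of optimal mechanisms.
\end{abstract}

\section{Introduction}

\textbf{Private Counts:} Suppose a statistics office wants to answer
the query \emph{Q: How many households in the county fell behind on
rent last year?} To protect each household it adds noise, as
differential privacy~\cite{DMNS} requires. A housing charity and a
bank will both read the figure. They hold different partial knowledge
of the answer and pay different prices for an error, so one might
expect them to want different noise.

\textbf{Universal Optimality:} Gupte and Sundararajan~\cite{GS} showed
that they do not. A reader who minimizes worst-case expected loss, and
who is free to reinterpret the published figure, does as well with
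two-sided geometric noise as with a mechanism designed for that reader
alone. Ghosh, Roughgarden and Sundararajan~\cite{GRS} had earlier
proved this for Bayesian readers. Both proofs determine the structure
of a reader's optimal mechanism, and then show that a mechanism with
that structure can be reproduced exactly from the geometric one.

\textbf{Our Proof:} We improve on an arbitrary mechanism instead,
which turns out to be easier than reproducing an optimal one. For each
candidate count $j$, the reader asks: \emph{if the truth were $j$, at
what percentile would the published figure be, and what would the
rival mechanism answer at that percentile?} Privacy forces these
answers to be non-increasing in $j$. The reader reports the point
where they cross the diagonal. Whatever the truth is, this point lies
between the truth and the rival's answer. Comparing two experiments
through their percentiles is an idea of Lehmann~\cite{Lehmann};
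Section~\ref{sec:related} says what we borrow.

\textbf{Several Levels of Privacy:} The theorem of~\cite{GS} also lets
the office give more accurate figures to more trusted readers, with
every coalition held to the privacy level of its most trusted member.
For this part we keep the cascade of~\cite{GS}, and implement each
stage by adding independent noise.

\section{Model and Results}
\label{sec:model}

This section recalls the model of~\cite{GS} and states the theorem.
Sections~\ref{sec:dom} and~\ref{sec:app} contain the whole proof, which
relies on no cited result.

\subsection{Privacy Mechanisms and Differential Privacy}

A \emph{database} $d\in D^n$ has $n\ge1$ rows, and two databases are
\emph{neighbors} if they differ in at most one row. We fix a
\emph{count query} $f$: the value $f(d)\in N=\{0,\dots,n\}$ is the
number of rows satisfying a given non-constant predicate. For
$\alpha\in[0,1]$, a randomized mechanism $M$ with countable range is
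\emph{$\alpha$-differentially private} if
\[
  \alpha\Pr[M(d)=o]\le\Pr[M(d')=o]
\]
for all neighbors $d,d'$ and all outputs $o$. These inequalities
survive non-negative linear combinations. Hence
\emph{post-processing} the output with independent randomness
preserves privacy.

\subsection{Oblivious Mechanisms}

An \emph{oblivious} mechanism sees only the count. It is a stochastic
matrix $x=(x_{j,r})_{j,r\in N}$ whose row $j$ is the output
distribution on count $j$. It is $\alpha$-differentially private
exactly when, for all $0\le j<n$ and $r\in N$,
\begin{equation}\label{eq:dp}
  \alpha\,x_{j,r}\le x_{j+1,r}
  \qquad\text{and}\qquad
  \alpha\,x_{j+1,r}\le x_{j,r}.
\end{equation}
As in~\cite{GS}, nothing is lost by considering only oblivious
mechanisms (Appendix~\ref{app:obl}).

\begin{definition}[Geometric Mechanism~\cite{GRS,GS}]
  For $0\le\alpha<1$, let $Z_\alpha$ be an integer random variable
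  with $\Pr[Z_\alpha=z]=\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$, where
  $0^0=1$. Let $\clip(y)$ be the point of $N$ nearest to $y$. On count
  $j$, the mechanism $G_\alpha$ outputs $\clip(j+Z_\alpha)$. The
  limiting mechanism $G_1$ outputs $0$ or $n$, each with probability
  $1/2$.
\end{definition}

This is the range-restricted geometric mechanism of~\cite{GS}. For
$0\le j<n$, its entries $g_{j,s}$ satisfy
\begin{equation}\label{eq:tight}
  g_{j+1,s}=\alpha\,g_{j,s}\quad(s\le j),
  \qquad\qquad
  g_{j,s}=\alpha\,g_{j+1,s}\quad(s>j).
\end{equation}
For $\alpha=1$ this is trivial. For $\alpha<1$ it holds before
clipping, when the probabilities are proportional to $\alpha^{|s-j|}$.
Clipping preserves it, because the outputs merged into $0$ are all at
most $j$ and those merged into $n$ all exceed $j$. In particular, both
$G_\alpha$ and the unclipped mechanism $f(d)+Z_\alpha$ are
$\alpha$-differentially private.

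\subsection{Minimax Consumers and Their Interactions}

A consumer has non-empty \emph{side-information} $S\subseteq N$ and a
\emph{loss-function} $l:N\times N\to\mathbb R$. It evaluates a
mechanism $x$ by
\[
  L(x)=\max_{i\in S}\sum_{r\in N}x_{i,r}\,l(i,r).
\]
In~\cite{GS}, $l(i,r)$ is non-decreasing in $|i-r|$ for each $i$. We
need only the following consequence, where ``between'' always includes
the endpoints:
\begin{equation}\label{eq:loss}
  l(i,r)\le l(i,r')\quad\text{whenever $r$ lies between $i$ and $r'$.}
\end{equation}

An \emph{interaction} is a stochastic matrix $T$: on seeing $z$, the
consumer adopts the answer $r$ with probability $T_{z,r}$. This turns
a deployed mechanism $x$ into $xT$. A \emph{rational} consumer chooses
$T$ to minimize $L(xT)$. The consumer's \emph{tailored mechanism} at
level $\alpha$ is one that minimizes $L$ over the compact set of
stochastic matrices satisfying~\eqref{eq:dp}.

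\subsection{One Mechanism for Multiple Unknown Consumers}

\begin{restatable}[Gupte and Sundararajan]{theorem}{mainthm}
  \label{thm:main}
  Fix a count query and privacy levels
  $0\le\alpha_1<\dots<\alpha_k\le1$ for $k$ consumers. There is a
  mechanism, not depending on their loss-functions or
  side-information, that gives a result $r_c\in N$ to each consumer
  $c$ and has the following properties.
  \begin{enumerate}
  \item (Collusion-Resistance) For every non-empty
    $C\subseteq\{1,\dots,k\}$, the joint release $(r_c)_{c\in C}$ is
    $\alpha_{\min C}$-differentially private.
  \item (Simultaneous Utility Maximization) The result $r_c$ is
    distributed according to $G_{\alpha_c}$. If consumer $c$ is
    rational, its loss equals that of its tailored mechanism at level
    $\alpha_c$.
  \end{enumerate}
\end{restatable}

The difficulty is in the second part. Section~\ref{sec:dom} resolves
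it by proving a statement that does not mention consumers at all.

\subsection{Comparison with Earlier Proofs}

The proof in~\cite{GS} has three stages. It characterizes the matrices
$G_\alpha T$ by evaluating determinants and applying Cramer's rule. It
then uses a perturbation argument, with a secondary objective to break
ties, to find an optimal mechanism whose adjacent rows follow a rigid
pattern. Finally, a calculation with three consecutive rows shows that
the pattern implies the characterization. None of these stages is
needed here.

The second part of Theorem~\ref{thm:main} can also be obtained by
applying von Neumann's minimax theorem to a Bayesian optimality
theorem. Ghosh et al.~\cite{GRS} prove such a theorem by analyzing the
tight constraints at an optimal vertex of a linear program. Schmutte
and Yoder~\cite{SY} prove one for all monotone decision problems. They
pass to distributions of posterior beliefs, introduce an order on
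these, show that the geometric mechanism is dominant in that order,
and prove a general comparison theorem for it.

Our argument needs no priors and no minimax theorem. It gives a
formula for the interaction and checks it directly
from~\eqref{eq:dp} and~\eqref{eq:tight}.

\subsection{Related Work}
\label{sec:related}

The method of Section~\ref{sec:dom} comes from statistical decision
theory. Lehmann~\cite{Lehmann} ranks two experiments by asking that
the map matching their quantiles be monotone in the unknown parameter,
and uses this monotonicity to convert a decision rule for one
experiment into a better rule for the other. This builds on Karlin and
Rubin~\cite{KR} and is extended by Quah and Strulovici~\cite{QS}. Our
Lemma~\ref{lem:mono} is a discrete form of Lehmann's condition, and
the diagonal crossing is a finite version of that conversion.

Among papers on privacy, that of Schmutte and Yoder~\cite{SY} is the
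closest in spirit. They note that Lehmann's comparison cannot be
applied directly, since a private mechanism need not have monotone
likelihood ratios. We do not need that property: the rival's outputs
are already the consumer's answers, and we take quantiles in their
natural order.

Awan and Slavkovi\'c~\cite{AS} show that geometric noise plus uniform
noise yields uniformly most powerful private tests for binomial data;
see also Awan and Vadhan~\cite{AV}. The inequality in
Lemma~\ref{lem:mono} is essentially a one-step version of their
comparison of tests. Awan and Ramasethu~\cite{AR} study stochastic
dominance among additive noise distributions. Brenner and
Nissim~\cite{BN} show that universal optimality fails for sums and
histograms, and Fernandes et al.~\cite{FMPD} study it for metric
privacy.

Releasing several privacy levels by adding independent increments of
noise is a known technique; see Koufogiannis et al.~\cite{KHP} and
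Andersson et al.~\cite{ARNP}, and Wang et al.~\cite{Wang} for recent
work on multi-level release. We claim no novelty for
Lemma~\ref{lem:add}. The contribution of this paper is the direct
proof in the next section.

\section{Dominating Every Private Mechanism from the Geometric Mechanism}
\label{sec:dom}

\begin{theorem}\label{thm:dom}
  Let $\alpha\in[0,1]$, and let $x$ be an $\alpha$-differentially
  private oblivious mechanism. There is an interaction $T$ with the
  following property. For every $i\in N$, one can jointly sample $X$
  from row $i$ of $x$ and $R$ from row $i$ of $G_\alpha T$ so that $R$
  always lies between $i$ and $X$.
\end{theorem}

If $\alpha=0$, then $G_\alpha$ is the identity matrix, and we take
$T=x$ and $R=X$. So assume $\alpha>0$, and write
$F_j(r)=\sum_{s\le r}x_{j,s}$.

\medskip\noindent
\textbf{The Interaction:} On seeing $z\in N$, draw a single
independent number $U$ uniformly from $[0,1]$. For every $j\in N$
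compute
\[
  u_j=\sum_{s<z}g_{j,s}+U\,g_{j,z},
  \qquad
  a_j=\min\{r\in N: u_j\le F_j(r)\},
\]
and answer
\[
  R=\min_{j\in N}\,\max(j,a_j).
\]
Each $a_j$ exists because $u_j\le1=F_j(n)$. The rule does not use the
true count, so $T_{z,r}=\Pr[R=r\mid z]$ is an interaction.

Here $u_j$ is the percentile of $z$ if the count is $j$, and $a_j$ is
the answer of $x$ at that count and percentile. The key point is that
raising $j$ lowers $u_j$ as fast as privacy allows, so $F_j(r)$ cannot
fall past it.

\begin{lemma}\label{lem:mono}
  For all $z$ and $U$, we have $a_0\ge a_1\ge\dots\ge a_n$.
\end{lemma}

\begin{proof}
  Fix $j<n$ and put $r=a_j$, so that $u_j\le F_j(r)$. If $z\le j$,
  then $u_j$ and $u_{j+1}$ involve only columns $s\le j$, and
  \[
    u_{j+1}\;=\;\alpha\,u_j\;\le\;\alpha\,F_j(r)\;\le\;F_{j+1}(r).
  \]
  If $z>j$, then $1-u_j=(1-U)g_{j,z}+\sum_{s>z}g_{j,s}$ involves only
  columns $s>j$, as does $1-u_{j+1}$, and
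  \[
    \alpha\,(1-u_{j+1})\;=\;1-u_j\;\ge\;1-F_j(r)
    \;\ge\;\alpha\,\bigl(1-F_{j+1}(r)\bigr).
  \]
  In each line the equality is~\eqref{eq:tight}, and the last step
  is~\eqref{eq:dp} summed over the outputs at most $r$, or greater
  than $r$, respectively. In both cases $u_{j+1}\le F_{j+1}(r)$, so
  $a_{j+1}\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
  Draw $z$ from row $i$ of $G_\alpha$, run the interaction, and set
  $X=a_i$. By definition, $R$ follows row $i$ of $G_\alpha T$.

  Cut $[0,1]$ into consecutive intervals of lengths
  $g_{i,0},\dots,g_{i,n}$. The number $u_i$ is a uniform point of an
  interval chosen with probability equal to its length, so it is
  uniform on $[0,1]$. Hence $\Pr[X\le r]=\Pr[u_i\le F_i(r)]=F_i(r)$,
  and $X$ follows row $i$ of $x$.

  Taking $j=i$ in the definition of $R$ gives $R\le\max(i,X)$. By
  Lemma~\ref{lem:mono}, every $j$ satisfies $j\ge i$ or
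  $a_j\ge a_i=X$. So $R\ge\min(i,X)$.
\end{proof}

\section{Applications of the Domination Theorem}
\label{sec:app}

We first arrange for every consumer to see a geometric mechanism. We
then apply Theorem~\ref{thm:dom} to each consumer in turn.

\subsection{Consumers at Different Privacy Levels}
\label{sec:levels}

\begin{lemma}\label{lem:add}
  For $0\le\alpha<\beta<1$ there is an integer random variable
  $W_{\alpha,\beta}$, independent of $Z_\alpha$, such that
  $Z_\alpha+W_{\alpha,\beta}$ is distributed as $Z_\beta$.
\end{lemma}

\begin{proof}
  Let $\Pr[A_\alpha=m]=(1-\alpha)\alpha^m$ for $m\ge0$. The difference
  of two independent copies of $A_\alpha$ is distributed as
  $Z_\alpha$, because
  $\sum_{m\ge0}(1-\alpha)^2\alpha^{2m+|z|}
   =\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$.
  The generating functions of $A_\beta$ and $A_\alpha$ are related by
  \[
    \frac{1-\beta}{1-\beta t}
    =\frac{1-\alpha}{1-\alpha t}\cdot
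     \left[\frac{1-\beta}{1-\alpha}
       \left(1+\frac{(\beta-\alpha)t}{1-\beta t}\right)\right].
  \]
  The bracket has non-negative coefficients and equals $1$ at $t=1$,
  so it is the generating function of a random variable $V$. Thus
  $A_\beta$ is distributed as $A_\alpha$ plus an independent $V$. Let
  $W_{\alpha,\beta}$ be the difference of two independent copies of
  $V$.
\end{proof}

\noindent
\textbf{The Release Mechanism:} With all noise terms independent, set
\[
  y_1=f(d)+Z_{\alpha_1},\qquad
  y_{c+1}=y_c+W_{\alpha_c,\alpha_{c+1}},\qquad
  r_c=\clip(y_c).
\]
If $\alpha_k=1$, omit $y_k$ and let $r_k$ be an independent fair
choice between $0$ and $n$.

\subsection{Universal Utility Maximization}

We now restate the main theorem and prove it.

\mainthm*

\begin{proof}
  Use the mechanism of Section~\ref{sec:levels}. By
  Lemma~\ref{lem:add} and induction, $y_c$ is distributed as
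  $f(d)+Z_{\alpha_c}$. So $y_c$ is $\alpha_c$-differentially private,
  and $r_c$ follows $G_{\alpha_c}$.

  For part 1, let $c=\min C$. If $\alpha_c=1$, then $C=\{k\}$ and its
  result does not depend on $d$. Otherwise the coalition's results are
  a post-processing of $y_c$, and so are $\alpha_c$-differentially
  private.\footnote{They can even be simulated from $r_c$ alone. Given
    $r_c$, the value $y_c$ equals $r_c$ if $0<r_c<n$, and is
    distributed as $-A_{\alpha_c}$ if $r_c=0$ and as $n+A_{\alpha_c}$
    if $r_c=n$, whatever the database.}

  For part 2, put $\alpha=\alpha_c$, let $x$ be the consumer's
  tailored mechanism, and take $T$ from Theorem~\ref{thm:dom}. For
  every $i$, condition~\eqref{eq:loss} gives $l(i,R)\le l(i,X)$.
  Taking expectations, and then the maximum over $i\in S$, gives
  $L(G_\alpha T)\le L(x)$. Conversely, $G_\alpha T'$ is
  $\alpha$-differentially private for every interaction $T'$, so
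  $L(G_\alpha T')\ge L(x)$. Hence $\min_{T'}L(G_\alpha T')=L(x)$.
\end{proof}

\section{Conclusion}

The geometric mechanism is universally optimal because its output can
be turned into an answer that lies between the truth and the answer of
any equally private mechanism. The proof used only~\eqref{eq:loss}, so
it also covers losses that treat overestimates and underestimates
differently. The minimax rule entered only in the last step. Averaging
over a prior there gives the Bayesian optimality theorem
of~\cite{GRS}, and any other non-decreasing function of the expected
losses at the different counts works equally well.

\appendix

\section{Oblivious Mechanisms Suffice}
\label{app:obl}

Let $M$ be any $\alpha$-differentially private mechanism with answers
in $N$, with any reinterpretation by the consumer already included.
Its loss is the supremum of $\mathbb E\,l(f(d),M(d))$ over databases
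with $f(d)\in S$. Fix one row value that satisfies the predicate and
one that does not. Let $d_j$ consist of $j$ copies of the first
followed by $n-j$ copies of the second, and put
$x_{j,r}=\Pr[M(d_j)=r]$. Since $d_j$ and $d_{j+1}$ are neighbors, $x$
satisfies~\eqref{eq:dp}. Since $L(x)$ is the worst case over only the
databases $d_j$ with $j\in S$, it is at most the loss of $M$.

\section{Improving a Mechanism that is not Derivable from the
  Geometric Mechanism}

This example is not needed for the proof. Take $n=3$ and $\alpha=1/2$.
Gupte and Sundararajan~\cite[Appendix~B]{GS} show that the private
mechanism $x$ below is not of the form $G_{1/2}T$. Applied to $x$, the
rule of Section~\ref{sec:dom} gives the following $T$:
\[
  x=\frac1{72}\begin{bmatrix}
    8&16&32&16\\ 16&8&16&32\\ 32&16&8&16\\ 52&8&4&8
  \end{bmatrix},\quad
  T=\frac16\begin{bmatrix}
    1&5&0&0\\ 0&0&6&0\\ 0&0&6&0\\ 0&0&2&4
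  \end{bmatrix},\quad
  G_{1/2}T=\frac1{72}\begin{bmatrix}
    8&40&20&4\\ 4&20&40&8\\ 2&10&44&16\\ 1&5&34&32
  \end{bmatrix}.
\]
Each row of $G_{1/2}T$ arises from the same row of $x$ by moving
probability toward the diagonal and never across it.

\end{document}
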